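# A short proof that generalized Chvátal-Gomory closures with bounds on variables are polyhedral

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the variables of an integer program have bounds, a Chvátal-Gomory cut can be pushed further, until it meets an integer point within the bounds. Dash, Günlük, and Lee proved that the resulting closure of a rational polyhedron obeying the bounds is a rational polyhedron. We give a short, self-contained proof of their theorem. A pigeonhole argument and a compactness argument replace Diophantine approximation and the separate treatment of cylinders, covering polyhedra, and packing polyhedra. The proof applies to every rational polyhedron, provided that the allowed integer points form finitely many translates of one finitely generated monoid.

## 1 Introduction

A Chvátal-Gomory (CG) cut [2, 8] is obtained by rounding down the right-hand side of a valid inequality with integral coefficients. If the feasible solutions are known to lie in a set $S\subseteq\mathbb Z^n$, the right-hand side can often be lowered by more. Let $\alpha x\le\beta$ be valid for a polyhedron $P\subseteq\mathbb R^n$, where $\alpha\in\mathbb Z^n$. The corresponding *$S$-CG cut* is

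$$\alpha x\le\lfloor\beta\rfloor_{S,\alpha},\qquad\text{where}\quad \lfloor\beta\rfloor_{S,\alpha}=\max\{\alpha y:\ y\in S,\ \alpha y\le\beta\}.$$

If no $y\in S$ satisfies $\alpha y\le\beta$, the cut is $\mathbf 0x\le-1$. The *$S$-CG closure* $P_S$ consists of the points of $P$ that violate none of these cuts.

Schrijver [11] showed that $P_S$ is a rational polyhedron when $P$ is rational and $S=\mathbb Z^n$. Dunkel and Schulz [6] did the same for $S=\{0,1\}^n$ and rational polytopes in the unit cube. The definition for general $S$ is due to Pokutta [10]. Dash, Günlük, and Lee settled the case of arbitrary variable bounds.

**Theorem 1.1** (Dash, Günlük, and Lee [4])**.** *For a finite set $T\subseteq\mathbb Z^{n_1}$ and vectors $\ell\in\mathbb Z^{n_3}$ and $u\in\mathbb Z^{n_4}$, put*

$$S=T\times\mathbb Z^{n_2}\times(\ell+\mathbb Z^{n_3}_+)\times(u-\mathbb Z^{n_4}_+).$$

*Then $P_S$ is a rational polyhedron for every rational polyhedron $P\subseteq\operatorname{conv}(S)$.*

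Their proof first handles finite sets and then cylinders $T\times\mathbb Z^{n_2}$. Projections and unimodular maps reduce what remains to covering and packing polyhedra. These two cases rest on simultaneous Diophantine approximation, with a recursively defined sequence of constants. In a second paper [5], the same authors build on this method to treat the integer points $S$ of any rational polyhedron, again with $P\subseteq\operatorname{conv}(S)$. They also point out that the usual arguments based on bounded max-facet-width do not apply to these cuts. We know of no other proof of Theorem 1.1.

The argument becomes much shorter if one forgets the product structure of $S$. For a finite set $D$ of vectors, let $\operatorname{intcone}(D)$ be the set of their nonnegative integer combinations, including $\mathbf 0$. We prove the following.

**Theorem 1.2.** *Let $S=X+\operatorname{intcone}(D)$, where $X,D\subseteq\mathbb Z^n$ are finite. Then $P_S$ is a rational polyhedron for every rational polyhedron $P\subseteq\mathbb R^n$.*

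This contains Theorem 1.1 and the pure integer theorem of [5], and it does not need the hypothesis $P\subseteq\operatorname{conv}(S)$.

We keep the overall plan of [4], which is to discard dominated cuts until only finitely many points of $S$ matter. We also keep its way of producing a dominating cut: replace a multiplier $\lambda$ by $\lambda-\Delta p$ for an integral vector $p$, and compensate by translating a point of $S$ [4, Lemmas 3.3, 4.10, and 4.13]. This extends Schrijver's reduction of multipliers modulo 1. Three changes shorten the proof.

1. We work with slack vectors. There the covering and packing cases differ only by a sign, and no preliminary reductions are needed.
2. We take $p$ to be any nonzero integral point of a rational cone determined by a limit of multipliers. This replaces Dirichlet's theorem and all the estimates that accompany it. Compactness of the set of cut directions has been used for other closures in [1, 3, 12].
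3. One pigeonhole argument bounds the relevant points of $S$ for all types of variables at once. It uses the one-dimensional Steinitz rearrangement, in the manner of Lambert [9] and of Eisenbrand and Weismantel [7].

The only results used without proof are linear programming duality, the Bolzano-Weierstrass theorem, and the fact that a rational polyhedral cone is generated by finitely many integral vectors.

Section 2 rewrites the closure in terms of slacks and treats families of cuts that involve finitely many points of $S$. Section 3 contains the pigeonhole and compactness arguments. Section 4 deduces both theorems, and Section 5 closes with some remarks.

## 2 Preliminaries

Fix $S=X+\operatorname{intcone}(D)$ as in Theorem 1.2, and write $P=\{x\in\mathbb R^n: Ax\le b\}$ with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, and $m\ge1$. The empty set is a rational polyhedron, so we assume from now on that $P_S\neq\emptyset$.

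Let $s(x)=b-Ax$ be the slack vector of $x$, and let $\Sigma=s(S)\subseteq\mathbb Z^m$. Then

$$\Sigma=F+M,\qquad\text{where}\quad F=s(X),\quad R=\{-Ad:d\in D\},\quad M=\operatorname{intcone}(R).$$

The sets $F$ and $R$ are finite, and $\Sigma+M=\Sigma$.

A *multiplier* is a row vector $\lambda\in\mathbb Z^m_+$. We write $\|\lambda\|=\lambda\mathbf 1$ for the sum of its entries, and $\lambda\Sigma$ for the set $\{\lambda z:z\in\Sigma\}\subseteq\mathbb Z$. The inequality $\lambda Ax\le\lambda b$ is valid for $P$. Since $P_S\ne\emptyset$, some point of $S$ satisfies it, so we can define

$$g(\lambda)=\min\{\lambda z:\ z\in\Sigma,\ \lambda z\ge0\}=\lambda b-\lfloor\lambda b\rfloor_{S,\lambda A}.$$

A point $z\in\Sigma$ with $\lambda z=g(\lambda)$ is a *witness* for $\lambda$. The $S$-CG cut obtained from $\lambda Ax\le\lambda b$ reads $\lambda s(x)\ge g(\lambda)$. For a set $\Lambda$ of multipliers, let

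$$P_{S,\Lambda}=\{x\in P:\ \lambda s(x)\ge g(\lambda)\ \text{ for all }\lambda\in\Lambda\}.$$

Multipliers suffice to describe the closure:

$$P_S=P_{S,\mathbb Z^m_+}.\tag{1}$$

Indeed, let $\alpha x\le\beta$ be valid for $P$, with $\alpha\in\mathbb Z^n$. As $P\neq\emptyset$, linear programming duality gives a rational $\nu\ge\mathbf 0$ with $\nu A=\alpha$ and $\nu b\le\beta$. Choose a positive integer $q$ such that $q\nu$ is integral. The cut of the multiplier $q\nu$, divided by $q$, is $\alpha x\le\lfloor\nu b\rfloor_{S,\alpha}$, and this implies $\alpha x\le\lfloor\beta\rfloor_{S,\alpha}$.

### 2.1 The cell lemma

Our first lemma is a form of the argument used for finite $S$ in [6] and [4, Lemma 2.5 and Theorem 2.7]. The *sign* of a number is $-$, $0$, or $+$.

**Lemma 2.1** (Cell lemma)**.** *Let $W\subseteq\Sigma$ and $H\subseteq\mathbb Z^m$ be finite, and let $\Lambda$ be a set of multipliers, each of which has a witness in $W$. Suppose that the signs of the numbers $\lambda h$, $h\in H$, determine whether a multiplier $\lambda$ belongs to $\Lambda$. Then $P_{S,\Lambda}$ is a rational polyhedron.*

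*Proof.* Enlarge $H$ so that it contains the unit vectors, $W$, and $W-W$. The sign patterns on $H$ divide $\Lambda$ into finitely many classes, and each class consists of all integral vectors with its pattern. It is enough to show that $P_{S,\Gamma}$ is a rational polyhedron for each class $\Gamma$.

The numbers $\lambda w$, $w\in W$, have the same signs and the same order for all $\lambda\in\Gamma$, and $g(\lambda)$ is the least nonnegative one among them. So a single point $z\in W$ is a witness for every $\lambda\in\Gamma$, and the cuts from $\Gamma$ are $\lambda(s(x)-z)\ge0$.

Relax the strict inequalities in the sign pattern of $\Gamma$ to weak ones. This gives a rational polyhedral cone containing $\Gamma$. Let $\nu^1,\dots,\nu^t$ be integral generators of this cone. We claim that

$$P_{S,\Gamma}=\{x\in P:\ \nu^j(s(x)-z)\ge0\ \text{ for } j=1,\dots,t\}.$$

The inclusion $\supseteq$ holds because the cone contains $\Gamma$. For the other inclusion, take $x\in P_{S,\Gamma}$ and $\lambda\in\Gamma$. For every positive integer $k$ we have $\lambda+k\nu^j\in\Gamma$, and hence $(\lambda+k\nu^j)(s(x)-z)\ge0$. Divide by $k$ and let $k\to\infty$. $\square$

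### 2.2 An example

In general, no finite set contains a witness for every multiplier.

**Example 2.2.** Let $S=\mathbb Z^2_+$ and $P=\{x:\ x_1\ge1,\ 2x_2\ge1\}$. Then $s(x)=(x_1-1,\,2x_2-1)$ and $\Sigma=\{-1,0,1,\dots\}\times\{-1,1,3,\dots\}$. For odd $k\ge3$, the only witness for $\lambda=(k,1)$ is $(-1,k)$. Observe that $v=(0,2)\in M$ has $\lambda v=2$, which is nonzero but small compared with $\|\lambda\|=k+1$. $\square$

## 3 Multipliers with small nonzero values

The example is typical. We show that a multiplier with only distant witnesses takes a small nonzero value on $M$. We then show that a multiplier with such a value can be decreased without creating new values near zero on $\Sigma$.

### 3.1 Bounding witnesses

Let $B$ be a positive integer that bounds the absolute values of all entries of the vectors in $F\cup R$. Thus $|\lambda w|\le B\|\lambda\|$ for every multiplier $\lambda$ and every $w\in F\cup R$. For a positive integer $N$, let $M_N\subseteq M$ be the finite set of sums of at most $N$ elements of $R$. Repetitions and the empty sum are allowed.

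**Lemma 3.1** (Pigeonhole lemma)**.** *If a multiplier $\lambda$ has no witness in $F+M_N$, then some $v\in M_N$ satisfies*

$$0<|\lambda v|\le 2B\|\lambda\|/N.\tag{2}$$

*Proof.* Among all expressions $f+r^1+\dots+r^t$ of witnesses for $\lambda$, with $f\in F$ and $r^j\in R$, choose one with $t$ smallest. Then $t>N$. Write $z^j=f+r^1+\dots+r^j$.

We can order the summands so that $\lambda z^j$ and $\lambda r^{j+1}$ have opposite signs for all $0\le j<t$. To see this, suppose that $r^1,\dots,r^j$ have been chosen. By the minimality of $t$, the point $z^j\in\Sigma$ is not a witness, so either $\lambda z^j<0$ or $\lambda z^j>g(\lambda)\ge 0$. The values of $\lambda$ on the unused summands add up to $g(\lambda)-\lambda z^j$, which is positive in the first case and negative in the second. Hence one of these summands has the required sign.

With this order, induction gives $|\lambda z^j|\le B\|\lambda\|$ for all $j$. The numbers $\lambda z^0,\dots,\lambda z^N$ are distinct, since otherwise we could delete a block of summands and still have a witness. Therefore $0<|\lambda z^j-\lambda z^i|\le 2B\|\lambda\|/N$ for some $0\le i<j\le N$. Take $v=z^j-z^i$. $\square$

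### 3.2 Reducing multipliers

The next lemma and its proof use nothing about $F,R\subseteq\mathbb Z^m$ except that they are finite.

**Lemma 3.2** (Reduction lemma)**.** *There is an $\varepsilon>0$ with the following property. Suppose that $\lambda$ is a multiplier, $v\in M$, and $\Delta=|\lambda v|$ satisfies $0<\Delta\le\varepsilon\|\lambda\|$. Then there is a multiplier $\mu\le\lambda$, $\mu\neq\lambda$, such that*

$$\mu\Sigma\cap[-\Delta,\Delta]\ \subseteq\ \lambda\Sigma.\tag{3}$$

*Proof.* Suppose not. For each positive integer $k$, let $(\lambda^k,v^k,\Delta_k)$ be a counterexample for $\varepsilon=1/k$, so that $\Delta_k/\|\lambda^k\|\to0$. Pass to a subsequence along which

- $\lambda^k/\|\lambda^k\|$ converges to some $\xi\in\mathbb R^m_+\setminus\{\mathbf 0\}$, and
- the signs of $\lambda^kv^k$ and of $\lambda^kr$, for each $r\in R$, do not depend on $k$.

Negating $F$, $R$, and all $v^k$ replaces $\Sigma$ by $-\Sigma$ and does not affect (3). So we may assume that $\lambda^kv^k=\Delta_k$.

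Below we choose a nonzero vector $p\in\mathbb Z^m_+$, independent of $k$, such that $p_i=0$ whenever $\xi_i=0$. Given such a $p$, set

$$\mu^k=\lambda^k-\Delta_kp.$$

Then $\mu^k\le\lambda^k$, $\mu^k\ne\lambda^k$, and $\mu^k/\|\lambda^k\|\to\xi$. If $\xi_i=0$ then $\mu^k_i=\lambda^k_i$, and otherwise $\mu^k_i>0$ for large $k$. Hence $\mu^k$ is a multiplier for large $k$. Moreover,

$$\mu^kz=\lambda^kz-(pz)\Delta_k\qquad\text{for all }z\in\Sigma,\tag{4}$$

where $pz$ is an integer. We reach a contradiction by showing that $\mu^k,\lambda^k,\Delta_k$ satisfy (3) for large $k$.

**Case 1: $\lambda^kr<0$ for some $r\in R$.** Let $p$ be the $i$th unit vector, for any $i$ with $\xi_i>0$. Write $\lambda^kr=-c$. The set $\lambda^kM$ is closed under addition and contains $0$, $\Delta_k$, and $-c$. So it contains $-\Delta_k=(c-1)\Delta_k+\Delta_k(-c)$, and therefore every integer multiple of $\Delta_k$. By (4), $\mu^k\Sigma\subseteq\lambda^k\Sigma+\lambda^kM=\lambda^k\Sigma$.

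**Case 2: $\lambda^kr\ge0$ for all $r\in R$.** Then $\xi r\ge0$ for all $r\in R$. Split $R$ into $R_0=\{r\in R:\xi r=0\}$ and $R_+=\{r\in R:\xi r>0\}$. The set

$$Y=\{y\in F+\operatorname{intcone}(R_+):\ \xi y\le0\}$$

is finite, because the condition $\xi y\le0$ bounds the coefficient of each $r\in R_+$. Hence the conditions

$$p\ge\mathbf 0,\qquad p_i=0\ \text{ if }\xi_i=0,\qquad pr=0\ \text{ for } r\in R_0,\qquad py\le0\ \text{ for }y\in Y$$

define a rational polyhedral cone. This cone contains $\xi\ne\mathbf 0$, so it contains a nonzero integral vector, which we take as $p$.

Since $\mu^k/\|\lambda^k\|\to\xi$ and $\Delta_k/\|\lambda^k\|\to0$, the following hold for all large $k$:

- (i) $\mu^kr>0$ for $r\in R_+$, and $\mu^kr=\lambda^kr\ge0$ for $r\in R_0$;
- (ii) $\mu^ky>\Delta_k$ for every $y$ in the finite set $F\cup(Y+R_+)$ that has $\xi y>0$.

Fix such a $k$, and let $z\in\Sigma$.

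If $\xi z\le0$, then $z\in Y+\operatorname{intcone}(R_0)$, so $pz\le0$. By (4),

$$\mu^kz=\lambda^k\big(z+|pz|\,v^k\big)\in\lambda^k\Sigma.$$

If $\xi z>0$, write $z$ as an element of $F$, followed by summands from $R_+$, followed by summands from $R_0$. Let $y$ be the first partial sum with $\xi y>0$. Then $y\in F\cup(Y+R_+)$, so (i) and (ii) give $\mu^kz\ge\mu^ky>\Delta_k$.

Thus every element of $\mu^k\Sigma$ either lies in $\lambda^k\Sigma$ or exceeds $\Delta_k$, and (3) holds. $\square$

## 4 The main result

We now combine the three lemmas.

**Theorem 1.2.** *Let $S=X+\operatorname{intcone}(D)$, where $X,D\subseteq\mathbb Z^n$ are finite. Then $P_S$ is a rational polyhedron for every rational polyhedron $P\subseteq\mathbb R^n$.*

*Proof.* As in Section 2, we may assume that $P_S\ne\emptyset$. Take $\varepsilon$ from Lemma 3.2 and fix an integer $N\ge2B/\varepsilon$. Let $\Lambda$ be the set of multipliers $\lambda$ with at least one of the following properties:

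- (a) $\lambda w\ge0$ for all $w\in F\cup R$;
- (b) no $v\in M_N$ satisfies (2).

The theorem follows from two claims.

**Claim 1.** *$P_{S,\Lambda}$ is a rational polyhedron.*

*Proof of Claim.* Every $\lambda\in\Lambda$ has a witness in the finite set $W=F+M_N$. Under (a), any point that minimizes $\lambda f$ over $f\in F$ is a witness. Under (b), Lemma 3.1 provides one. Furthermore, since $\|\lambda\|=\lambda\mathbf 1$, properties (a) and (b) depend only on the signs of $\lambda h$ for $h$ in the finite set

$$H=F\cup R\cup M_N\cup\{Nv\pm2B\mathbf 1:\ v\in M_N\}.$$

So Lemma 2.1 applies. $\square$

**Claim 2.** *$P_S=P_{S,\Lambda}$.*

*Proof of Claim.* By (1), $P_S\subseteq P_{S,\Lambda}$. Let $x\in P\setminus P_S$. Again by (1), there is a multiplier $\lambda$ with $\lambda s(x)<g(\lambda)$. Choose one with $\|\lambda\|$ smallest. It suffices to show that $\lambda\in\Lambda$, so suppose that both (a) and (b) fail.

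As (b) fails, there is a $v\in M$ such that $\Delta=|\lambda v|$ satisfies $0<\Delta\le\varepsilon\|\lambda\|$. We first check that

$$g(\lambda)<\Delta.\tag{5}$$

If $\lambda v=-\Delta$, then adding $v$ to a witness gives a point of $\Sigma$ with value $g(\lambda)-\Delta$. This value must be negative by the definition of $g$. Now let $\lambda v=\Delta$. As (a) fails, some $z\in\Sigma$ has $\lambda z<0$: take either a point of $F$, or a point of $F$ plus a large multiple of an element of $R$. Add $v$ to $z$ repeatedly until the value first becomes nonnegative. That value lies in $[0,\Delta)$, which proves (5).

Let $\mu$ be the multiplier given by Lemma 3.2. If $g(\mu)\le\Delta$, then by (3), $g(\mu)$ is a nonnegative element of $\lambda\Sigma$, so $g(\mu)\ge g(\lambda)$. If $g(\mu)>\Delta$, the same inequality follows from (5). Since $\mu\le\lambda$ and $s(x)\ge\mathbf 0$, we obtain

$$\mu s(x)\le\lambda s(x)<g(\lambda)\le g(\mu).$$

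But $\|\mu\|<\|\lambda\|$, which contradicts the choice of $\lambda$. This proves the claim and the theorem. $\square$

*Proof of Theorem 1.1.* Apply Theorem 1.2 with $X=T\times\{\mathbf 0\}\times\{\ell\}\times\{u\}$. Writing $e^i$ for the $i$th unit vector, let $D$ consist of $\pm e^i$ for the coordinates $i$ of the second block, $e^i$ for those of the third block, and $-e^i$ for those of the fourth. $\square$

We also recover [5, Theorem 1.1], without its hypothesis $P\subseteq\operatorname{conv}(S)$.

**Corollary 4.1.** *If $P,Q\subseteq\mathbb R^n$ are rational polyhedra and $S=Q\cap\mathbb Z^n$, then $P_S$ is a rational polyhedron.*

*Proof.* Write $Q=Q_0+\operatorname{cone}(D)$, where $Q_0$ is a polytope and $D\subseteq\mathbb Z^n$ is finite. Let $X$ be the set of integer points in the bounded set $Q_0+\{\sum_{d\in D}\theta_dd:\ 0\le\theta_d\le1\}$. Splitting off the integer parts of the coefficients of the vectors $d$ shows that $S=X+\operatorname{intcone}(D)$. Now apply Theorem 1.2. $\square$

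## 5 Concluding remarks

Some facets of $P_S$ may be defined only by limits of $S$-CG cuts [4, Example 2.4]. In the proof above, such inequalities enter through the generators $\nu^j$ in Lemma 2.1, which need not belong to the class $\Gamma$.

The compactness argument has a cost. It gives no value for $\varepsilon$, and hence no explicit bound on the set $W$ of witnesses. The longer arguments in [4, 5] do give explicit bounds on the intercepts of the cuts needed for covering and packing polyhedra. Theorem 1.1 does not involve these bounds, but it would be interesting to know how large $\varepsilon$ can be taken in terms of $m$ and $B$.
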